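# Limits of Action Robust Reinforcement Learning with Policy Execution Uncertainty during Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Action robust reinforcement learning (RL) seeks a policy that does well when each action is replaced, with probability $\rho$, by an adversarial one. Liu, Zhou, Liu and Lai obtained regret $\widetilde O(\sqrt{SAH^3K}+S^2AH^3)$ for this problem by training in a clean simulator. We determine how much of their guarantee survives when actions are also replaced during training, with probability $\sigma$.

With three or more actions, the two uncertainty levels add. At the same regret rate, a learner can make the $\rho$-robust value of its policy match the optimal $(\rho+\sigma)$-robust value. Matching the optimal $\rho'$-robust value for $\rho\le\rho'<\rho+\sigma$ takes $\exp\big((\mathrm{kl}(\rho'-\rho,\sigma)+o(1))H\big)$ episodes, unless acting uniformly at random already suffices. With two actions and $\sigma\le\rho\le1/2$, nothing is lost.

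These results follow from a characterization for general policy execution uncertainty. The boundary of efficient learning is the infimal convolution of the training and deployment Bellman operators, and we find the exact exponential cost of crossing it.

## 1 Introduction

In many applications of RL, the action carried out is not always the action chosen. Motors slip, and patients skip doses. Action robust RL accounts for this by scoring a policy under the worst execution in an uncertainty set.

In the probabilistic model of Tessler et al. [2], an adversary chooses the action with probability $\rho$ at each step. Liu et al. [1] designed the ARRLC algorithm for this model. It finds an $\epsilon$-optimal robust policy in $\widetilde O(SAH^3/\epsilon^2)$ episodes for small $\epsilon$, where $S$, $A$ and $H$ are the numbers of states, actions and steps. This matches the lower bound for standard MDPs.

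ARRLC assumes, however, that execution is perfect during training: it simulates the adversary in a clean environment. A learner that trains on the actual robot, or with actual patients, has its actions overridden while it learns. These overrides need not be the worst-case ones against which it must be robust.

In this paper, we show exactly how far the guarantee of [1] extends to that situation. Training actions are overridden with probability $\sigma$. The learned policy is still scored at level $\rho$, but we compare it with the optimal robust value at a level $\rho'\ge\rho$, and we ask how small $\rho'$ can be. We set aside the degenerate range $1-\rho'\le(1-\rho)/A$, where the uniform policy meets the target in every MDP. Our contributions are the following.

- We prove that for $A\ge3$ and every $\rho'<\rho+\sigma$, any learner has regret $\Omega(HK)$ until the number of episodes $K$ is exponential in $H$. The hard MDPs are deterministic and have $O(\log^2H)$ states.
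- We give an algorithm that attains the regret of ARRLC, up to logarithms, at $\rho'=\rho+\sigma$ against arbitrary adaptive overrides. Training on the deployed system ($\sigma=\rho$) therefore costs exactly a factor of two in the uncertainty level.
- We determine the exponent of the sample complexity below the threshold. It is the binary relative entropy $\mathrm{kl}(\rho'-\rho,\sigma)$.
- We prove all three results for general uncertainty sets. This also gives the thresholds for two actions and for uniformly random training noise, both of which are different.

## 2 Related work

We discuss the work closest to our question and the sources of the techniques we use.

**Action robust RL.** The probabilistic model is due to [2], and Klima et al. [3] study temporal difference learning for a similar operator. The bounds of [1] concern the case $\sigma=0$, $\rho'=\rho$. We know of no earlier characterization of what can be learned when $\sigma>0$.

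**Hardness of online robust RL.** The closest lower bounds concern uncertain transitions. Lu et al. [4] prove linear regret when deployment can reach states that training cannot. He et al. [5] bound the regret in terms of a visitation ratio, and show that the problem can be exponentially hard. Both compete with the exact robust optimum and regain efficiency by restricting the MDP. We also hide information in rarely reached states. However, we leave the MDP unrestricted, and our lower bound holds against relaxed benchmarks up to the exact point where efficient learning begins.

**Modified actions during learning.** Noncompliance has been studied in bandits [6], and the limiting behavior of RL algorithms under modified actions in [7]. Action poisoning [8] attacks a learner through its actions. Corruption-robust RL [9] pays for each corrupted episode, whereas here nearly every episode may be perturbed.

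**Sample complexity bounds for episodic RL.** Our algorithm uses policy certificates [11], and it takes from the model-free method of [1] the monotone updates and the rule for keeping an old policy. The analysis draws on total variance arguments [10], reference value functions [12] and a standard self-normalized inequality [13]. The reweighting of two objectives in our exploration rule is in the spirit of Blackwell [14]. The exponential potentials in the lower bound are those of Kingman's queueing inequality [15]. Infimal convolution is familiar from risk sharing [16], where quantile levels also add [17].

## 3 Problem formulation

**Tabular MDPs.** An MDP has $S$ states, actions $\{1,\dots,A\}$ with $A\ge2$, horizon $H$ and a fixed initial state $s_1$. Given the past, executing $a$ in state $s$ at step $h$ yields a reward in $[0,1]$ with mean $R_h(s,a)$ and a next state with law $P_h(\cdot|s,a)$. A policy $\pi$ assigns a distribution $\pi_h(s)\in\Delta_{\mathcal A}$ over actions to each pair $(h,s)$.

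**Action robust MDPs.** An *execution model* maps each intended distribution $\mu\in\Delta_{\mathcal A}$ to a nonempty compact set $\Pi(\mu)\subseteq\Delta_{\mathcal A}$ of executed distributions, continuously in Hausdorff distance. The learner knows a deployment model $\Pi^{\rm dep}$ and a training model $\Pi^{\rm tr}$. For $q\in\mathbb R^A$, let

$$F(\mu,q)=\min_{p\in\Pi^{\rm dep}(\mu)}\langle p,q\rangle,\qquad G(\mu,q)=\min_{p\in\Pi^{\rm tr}(\mu)}\langle p,q\rangle,$$

and put $F(q)=\max_\mu F(\mu,q)$ and $G(q)=\max_\mu G(\mu,q)$. The deployment adversary chooses separately at each $(h,s)$. The worst-case return of $\pi$ is therefore given by

$$V_h^\pi(s)=F\big(\pi_h(s),\,(R_h+P_hV^\pi_{h+1})(s,\cdot)\big),\qquad V^\pi_{H+1}=0 .$$

**Probabilistic policy execution uncertainty.** The probabilistic model of level $r$ is $\Pi(\mu)=(1-r)\mu+r\Delta_{\mathcal A}$. Its operator is the one in the Bellman optimality equation of [1]:

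$$F_r(q)=(1-r)\max_aq_a+r\min_aq_a .$$

Total variation balls of radius $r$ give the same operator, since they contain these sets and equal them at point masses.

**Perturbed training.** At each training step the learner submits some $\mu$. A *perturber*, who knows the MDP and the history, chooses $p\in\Pi^{\rm tr}(\mu)$, and an action drawn from $p$ is executed. The learner observes the executed action, the reward and the next state. It announces a policy $\pi^k$ before episode $k$ and returns $\pi^{\rm out}$ at the end.

**Benchmarks.** A *backup* is a monotone map $B:\mathbb R^A\to\mathbb R$ with $B(tq+c)=tB(q)+c$ for all $t\ge0$ and $c\in\mathbb R$. Both $F$ and $G$ are backups. Every backup is 1-Lipschitz in the supremum norm and satisfies $\min q\le B(q)\le\max q$. It defines the benchmark

$$V^B_h(s)=B\big((R_h+P_hV^B_{h+1})(s,\cdot)\big),\qquad V^B_{H+1}=0 .$$

We set

$$\mathrm{gap}(\pi)=\big(V_1^B(s_1)-V_1^\pi(s_1)\big)_+,\qquad \mathrm{Regret}(K)=\sum_{k=1}^K\mathrm{gap}(\pi^k).$$

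For $B=F=F_\rho$ this is the regret of [1]. Let $K^*(S,H,\epsilon,\delta)$ be the least number of episodes with which some learner achieves $\mathrm{gap}(\pi^{\rm out})\le\epsilon$ with probability at least $1-\delta$, for every MDP and perturber.

We call $B$ *trivial* if a single $\mu$ satisfies $F(\mu,q)\ge B(q)$ for all $q$. In that case the policy that always plays $\mu$ has zero gap in every MDP.

**Additional notations.** Scalar functions act on vectors coordinatewise, and $\mathbf 1_a$ is the indicator vector of action $a$. We write $\mathrm{kl}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$, $\iota=\log(8S^2AH/\delta)$ and $\ell=1+\log K$.

## 4 Existence of the best learnable benchmark

Our results are expressed through the exponent

$$I=\sup_{u,v\in\mathbb R^A}\big\{B(u)-F(v)-\log G(e^{u-v})\big\}\in[0,\infty] \tag{1}$$

and the infimal convolution $(F\,\square\,G)(q)=\inf_v\{F(v)+G(q-v)\}$. We will show that a nontrivial benchmark can be learned from polynomially many episodes if and only if $I=0$. The following theorem says when this happens.

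**Theorem 1.**

(i) *$I=0$ if and only if $B\le F\,\square\,G$. When $F\,\square\,G$ is finite, it is itself a backup.*

*Now let deployment be probabilistic of level $\rho$, let $B=F_{\rho'}$ with $\rho\le\rho'\le1$, and let $0\le\sigma<1$.*

(ii) *$B$ is trivial if and only if $1-\rho'\le(1-\rho)/A$.*

(iii) *Let $G=F_\sigma$. Put $\tau=\rho'-\rho$ if $A\ge3$, and $\tau=\min\{\rho',1-\rho\}$ if $A=2$. Then $I=\mathrm{kl}(\tau,\sigma)$ if $\tau<\sigma$, and $I=0$ otherwise.*

(iv) *If $\rho+\sigma\le1$ and $q_{(1)}\le q_{(2)}$ are the two smallest entries of $q$, then*

$$(F_\rho\,\square\,F_\sigma)(q)=(1-\rho-\sigma)\max_aq_a+\max\{\rho,\sigma\}\,q_{(1)}+\min\{\rho,\sigma\}\,q_{(2)} .$$

(v) *Suppose instead that training replaces the action by a uniformly random one with probability $\sigma$. If $A\ge3$ and $\min\{\rho,1-\rho'\}\ge\sigma/A$, then $I=0$ if and only if $\rho'\ge\rho+(1-2/A)\sigma$.*

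The proof is in Appendix A.

Part (iv) describes the best benchmark as a game against two adversaries. The more frequent one plays the worst action, and the other plays the second worst. With two actions the second worst action is the best one, which is why training noise with $\sigma\le\rho\le1/2$ is then free. Part (v) shows that the obstruction does not require a malicious perturber.

## 5 Hard instances and main results

Raising the level from $\rho$ to $\rho'$ lowers each backup by $\rho'-\rho$ times the spread of the action values. This slack is what makes a relaxed benchmark hard to defeat. Our instances keep the spread tiny at the states that matter, while still letting the perturber divert almost every training episode.

### 5.1 Instance description

Consider first the probabilistic model with three actions. Over a long stretch of steps, three parties can each enforce a quota.

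- The benchmark agent can give action 1 a frequency of about $1-\rho'$ or more.
- The deployment adversary can give action 2 a frequency of about $\rho$ or more.
- The perturber can give action 3 a frequency of about $\sigma$ or more.

The MDP monitors the first two quotas. If the agent misses its quota, it receives the lowest payoff. If the adversary misses its quota, the agent receives the highest payoff. An unknown reward is paid only when both quotas are met.

Each side can meet its own quota, so the unknown reward determines the value. But if $\rho'<\rho+\sigma$, the three quotas add up to more than one, and the learner almost never sees that reward.

The general instance $\mathcal M_q$ has a hidden vector $q\in[0,1]^A$. Its known parameters are rational vectors $u,v\in\mathbb Q^A$, a cap $L>0$ and an integer $W$ with $1\le W\le H/2$.

- **Step 1.** Executing action $i$ leads to the *counter state* $(i,0,0)$.
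- **Steps $2,\dots,H-W$.** In a counter state $(i,y,z)$, executing $a$ gives
$$y'=(y-u_a)_+,\qquad z'=(z+v_a)_+ .$$
If $y'>L$, the next state is *lose*. Otherwise, if $z'>L$, it is *win*. Otherwise it is $(i,y',z')$. The states *win* and *lose* are absorbing.
- **The last $W$ steps.** The state no longer changes. The reward per step is $1$ in *win*, $0$ in *lose* and $q_i$ in $(i,y,z)$.

All earlier rewards are zero. In the three-action example, $y$ and $z$ are the scaled shortfalls of actions 1 and 2.

Given $\mu$, the perturber chooses $p\in\Pi^{\rm tr}(\mu)$ to minimize $\langle p,e^{u-v}\rangle$. In the probabilistic model, it simply overrides with one fixed action.

### 5.2 Theoretical guarantee

**Theorem 2.** *Let $B$ be nontrivial and $I>0$. There is $c>0$, depending only on $B$ and $\Pi^{\rm dep}$, with the following property. For every $I'\in(0,I)$ there is $C$ such that, whenever $H\ge C$, $1\le W\le H/2$ and*

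$$K\le e^{I'(H-W)},$$

*there is a finite family of instances $\mathcal M_q$ with at most $C\log^2H$ states on which every learner satisfies*

$$\max_q\ \mathbb P_q\big(\mathrm{gap}(\pi^{\rm out})\ge cW\big)\ge c,\qquad \max_q\ \mathbb E_q[\mathrm{Regret}(K)]\ge cWK .$$

*This holds even if the learner knows the transitions and the perturber.*

Taking $W$ to be a small constant fraction of $H$ gives an error of order $H$, with an exponent as close to $I$ as we like. Section 7 shows that neither the condition $I>0$ nor the exponent can be improved.

## 6 Proof sketch

We deduce Theorem 2 from three lemmas, which are proved in Appendix B. Fix $J$ with $I'<J<I$.

### 6.1 Values of the hard instances

The first lemma supplies the parameters.

**Lemma 1.**

(a) *There are a finite set $\mathcal Q\subset[0,1]^A$ and $\gamma\in(0,1)$, depending only on $B$ and $\Pi^{\rm dep}$, such that $\max_{q\in\mathcal Q}\{B(q)-F(\mu,q)\}\ge3\gamma$ for every $\mu$.*

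(b) *There are $u,v\in\mathbb Q^A$ and $t>0$ such that*

$$B(-e^{-tu})\ge-1,\qquad F(e^{tv})\le1,\qquad G(e^{u-v})\le e^{-J}. \tag{2}$$

We use these $u,v$ and set $L=t^{-1}\log(H/\gamma)$. The next lemma shows that the counters then have almost no effect on the values.

**Lemma 2.** *In $\mathcal M_q$, for every policy $\pi$,*

$$V_1^B(s_1)\ge W\big(B(q)-\gamma\big),\qquad V_1^\pi(s_1)\le W\big(F(\pi_1(s_1),q)+\gamma\big).$$

### 6.2 Regret analysis

Call a training episode *revealing* if it is in a counter state at step $H-W+1$.

**Lemma 3.** *For every learner, each episode is revealing with probability at most $\exp(2L-J(H-W-1))$.*

**Putting all together.** If $N$ is a common denominator of $u$ and $v$, the instances have at most $A(NL+1)^2+3=O(\log^2H)$ states.

Run the learner on all $\mathcal M_q$, $q\in\mathcal Q$, with the same randomness. The runs coincide until a revealing episode pays its first hidden reward. By Lemma 3, the probability that any of the $K$ episodes is revealing is at most

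$$\exp\big(2L+J-(J-I')H/2\big),$$

which is at most $1/2$ for large $H$.

On the complementary event, all runs announce and return the same policies. By Lemmas 1(a) and 2, each of these policies has gap at least $\gamma W$ for some $q\in\mathcal Q$. Hence

$$\sum_{q\in\mathcal Q}\mathbb P_q\big(\mathrm{gap}(\pi^{\rm out})\ge\gamma W\big)\ge\frac12,\qquad \sum_{q\in\mathcal Q}\mathbb E_q[\mathrm{Regret}(K)]\ge\frac{\gamma WK}2 .$$

Theorem 2 follows with $c=\gamma/(2|\mathcal Q|)$. ∎

## 7 Matching algorithm

### 7.1 Algorithm description

Like ARRLC, our algorithm keeps an upper estimate $\overline V$ of the benchmark and a lower estimate $\underline V$ of the value of its policy. Two difficulties are new.

(1) The analysis in [1] rests on the chain $\overline V\ge V^*\ge V^\pi\ge\underline V$. With a relaxed benchmark, $V^\pi$ may exceed $V^B$, so the estimates could cross. We keep the intervals $[\underline V_h(s),\overline V_h(s)]$ nested and freeze them when they shrink to a point. We call $(h,s)$ *open* while $\underline V_h(s)<\overline V_h(s)$.

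(2) The executed policy is partly chosen by the perturber, so the usual total variance bound does not apply. We tilt the exploration rule so that it produces a negative quadratic term, which cancels the variance part of the bonus.

For each $(h,s,a)$ the algorithm stores records $(r_i,s'_i,\zeta_i,d'_i)$, $i=1,\dots,n$. Let $\hat r_h$ and $\hat P_h$ be the empirical reward and transition from these records, and define

$$\theta_h(s,a)=\min\left\{H,\ \frac1n\Big[\sum_{i=1}^n(\lambda\zeta_i^2+\eta d'_i)+\frac\iota\lambda+\frac{SH\iota}\eta\Big]\right\}. \tag{3}$$

If $n=0$, set $\hat r_h=0$, $\hat P_h=0$ and $\theta_h=H$.

---

**Algorithm 1: RL with certificates under perturbed training**

*Input:* $K$, $\lambda\in(0,\frac1{2H}]$, $\eta\in(0,\frac12]$, and a rule for the score vector $w$.

Initialize $\underline V_h\equiv0$ and $\overline V_h\equiv H-h+1$ for $h\le H+1$. Let $\pi$ be arbitrary. For $k=1,\dots,K$:

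1. **Plan.** For $h=H,\dots,1$ and each $s$ with $(h,s)$ open:
   - (a) At $(s,\cdot)$, set $\overline Q_h=\hat r_h+\hat P_h\overline V_{h+1}+\theta_h$ and $\underline Q_h=\hat r_h+\hat P_h\underline V_{h+1}-\theta_h$.
   - (b) If $F(\underline Q_h(s,\cdot))>\underline V_h(s)$, choose $\pi_h(s)\in\arg\max_\mu F(\mu,\underline Q_h(s,\cdot))$ and set $\underline V_h(s)\leftarrow\min\{F(\underline Q_h(s,\cdot)),\overline V_h(s)\}$.
   - (c) Set $\overline V_h(s)\leftarrow\max\big\{\underline V_h(s),\min\{\overline V_h(s),B(\overline Q_h(s,\cdot))\}\big\}$.
2. **Announce** $\pi^k=\pi$ with certificate $\epsilon_k=\overline V_1(s_1)-\underline V_1(s_1)$.
3. **Sample.** For $h=1,2,\dots$, as long as $(h,s_h)$ is open:
   - (a) Submit $\mu\in\arg\max_\mu G(\mu,w)$ and observe $a_h,r_h,s_{h+1}$.
   - (b) Record $(r_h,s_{h+1},\zeta,d')$ at $(h,s_h,a_h)$, where $\zeta=r_h+\underline V_{h+1}(s_{h+1})-\underline V_h(s_h)$ and $d'=(\overline V_{h+1}-\underline V_{h+1})(s_{h+1})$.

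   Finish the episode arbitrarily, without recording.

Return as $\pi^{\rm out}$ the policy $\pi^k$ with the smallest $\epsilon_k$.

---

In the probabilistic model, both maximizations over $\mu$ just select the largest entry of a vector.

### 7.2 Theoretical guarantee

**Theorem 3.** *Suppose $I=0$. Let $\eta=1/(8H\ell)$, $\lambda=\min\{\eta,\sqrt{SA\iota/(HK)}\}$ and $\beta=4\ell\lambda$, and use the score*

$$w=\overline Q_h(s_h,\cdot)-(1-2\beta Z_h)\,\underline Q_h(s_h,\cdot),\qquad Z_h=\sum_{j<h}r_j+\underline V_h(s_h).$$

*For every MDP and perturber, with probability at least $1-\delta$, we have $\mathrm{gap}(\pi^k)\le\epsilon_k$ for all $k$, and*

$$\mathrm{Regret}(K)\le\sum_{k=1}^K\epsilon_k\le26\,\ell\sqrt{SAH^3K\iota}+136\,S^2AH^3\ell^2\iota .$$

*In particular, $K^*=\widetilde O(SAH^3/\epsilon^2+S^2AH^3/\epsilon)$.*

Up to logarithms, both terms are those of ARRLC in a clean simulator. The leading term cannot be improved in general, because the theorem covers standard MDPs, which require $\Omega(SAH^3/\epsilon^2)$ episodes [18].

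A different score handles $I>0$. Let $\kappa=\min_aG(\mathbf 1_a)$, so that $\kappa>0$ means the learner can get each action executed with positive probability. In the probabilistic model, $\kappa=1-\sigma$.

**Theorem 4.** *Suppose $I<\infty$ and $\kappa>0$. Let $\epsilon\le H$, $\Lambda=\log(16H^2/(\epsilon\delta))$ and $m=\lceil\sqrt{H/\Lambda}\,\rceil$. With the score $w=(\overline Q_h-\underline Q_h)^m(s_h,\cdot)$ and suitable $\lambda,\eta$, Algorithm 1 gives*

$$K^*\le18\,S^2A\iota\,\exp\big(IH+C'\sqrt{H\Lambda}+3\Lambda\big),$$

*where $C'$ depends only on $I$ and $\kappa$.*

Both theorems are proved in Appendix C. Combining Theorem 4 with the lower bound identifies the exponent.

**Corollary 5.** *Let $B$ be nontrivial, $0<I<\infty$ and $\kappa>0$, and fix $\delta\in(0,c)$. Let $H\to\infty$ with $S/\log^2H\to\infty$, $\log S=o(H)$ and $e^{-o(H)}\le\epsilon=o(H)$. Then*

$$K^*=e^{(I+o(1))H}.$$

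*In particular, in the probabilistic model with $A\ge3$, $\sigma<1$, $\rho\le\rho'<\rho+\sigma$ and $1-\rho'>(1-\rho)/A$,*

$$\frac1H\log K^*\to\mathrm{kl}(\rho'-\rho,\sigma).$$

*Proof.* The upper bound is Theorem 4. For the lower bound, apply Theorem 2 with $W=\lfloor\epsilon/c\rfloor+1=o(H)$, pad the instances with unreachable states, and let $I'\uparrow I$. The special case follows from Theorem 1(ii) and (iii). ∎

## 8 Conclusion

We have shown that the clean simulator in [1] can be removed exactly when the benchmark is trivial or its backup lies below $F\,\square\,G$. In the latter case the regret rate is unchanged. Otherwise exponentially many episodes are needed, and (1) gives the exponent. For probabilistic uncertainty with at least three actions, the threshold is $\rho'=\rho+\sigma$.

The characterization concerns benchmarks generated by a backup, and the upper bounds assume that executed actions are observed. We do not know whether the threshold stays the same when the number of states is bounded independently of $H$.

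## Appendix A. Proof of Theorem 1

**Part (i).** The inequality $B\le F\,\square\,G$ says that

$$B(u)-F(v)\le G(u-v)\quad\text{for all }u,v. \tag{4}$$

For any $w$ and $x=G(w)$, we have $e^w\ge e^x(1+w-x)$, so $G(e^w)\ge e^{G(w)}$. Thus (4) implies $I=0$.

Conversely, suppose $I=0$. The Lipschitz property gives $G(e^{tw})=1+tG(w)+O(t^2)$. Applying (1) to $(tu,tv)$, dividing by $t$ and letting $t\downarrow0$ gives (4).

The map $F\,\square\,G$ inherits monotonicity, the translation rule and homogeneity for $t>0$ from $F$ and $G$. If it is finite, homogeneity forces it to vanish at $0$, so it is a backup.

**Part (ii).** Here $F(\mu,q)=(1-\rho)\langle\mu,q\rangle+\rho\min q$. If $\mu$ witnesses triviality, then $q=\mathbf 1_a$ gives $(1-\rho)\mu_a\ge1-\rho'$. Summing over $a$ gives the stated condition.

Conversely, assume the condition, take $\mu$ uniform and normalize $\min q=0$. Then $F(\mu,q)\ge(1-\rho)\max q/A\ge F_{\rho'}(q)$.

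**Part (iii).** Write $w=u-v$. We claim that

$$F_{\rho'}(u)-F_\rho(v)\le F_\tau(w), \tag{5}$$

and that for each $t\ge0$ equality holds for some pair with $\max w=0$ and $\min w=-t$.

Let $A\ge3$. Choose $a\in\arg\max u$, $b\in\arg\min v$ and $b'\in\arg\min w$, and put $p=(1-\rho')\mathbf 1_a+\rho\mathbf 1_b+\tau\mathbf 1_{b'}$. Then

$$F_{\rho'}(u)\le\langle p,u\rangle,\qquad F_\rho(v)\ge\langle p,v\rangle,\qquad\langle p,w\rangle\le F_\tau(w),$$

which gives (5). Equality holds for

$$u=-t(1-\mathbf 1_1),\qquad v=-t\mathbf 1_2. \tag{6}$$

Let $A=2$. Then $F_r(q)=\frac{q_1+q_2}2+(\frac12-r)|q_1-q_2|$. Put $x=|u_1-u_2|$, $y=|v_1-v_2|$ and $z=|w_1-w_2|$, so that $|x-y|\le z\le x+y$. Inequality (5) reads

$$(\tfrac12-\rho')x+(\rho-\tfrac12)y\le Mz,$$

where $M=\frac12-\tau$ is the larger of the two coefficients on the left. The sum of these coefficients is at most zero. So the left side is at most $M|x-y|$ if $M\ge0$, and at most $M(x+y)$ if $M<0$. Both bounds are at most $Mz$. For any $w$, equality holds with $v=0$ or with $u=0$. This proves the claim.

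The quantity $F_\tau(w)-\log F_\sigma(e^w)$ depends only on $t=\max w-\min w$. Therefore

$$I=\sup_{t\ge0}\big\{-\tau t-\log(1-\sigma+\sigma e^{-t})\big\}.$$

This concave function vanishes at $0$ with slope $\sigma-\tau$, so $I=0$ if $\tau\ge\sigma$. Otherwise the supremum is reached at $e^{-t}=\frac{\tau(1-\sigma)}{\sigma(1-\tau)}$, as a limit if $\tau=0$, and equals $\mathrm{kl}(\tau,\sigma)$.

**Part (iv).** By symmetry and translation, assume $\rho\ge\sigma$ and $\max q=q_a=0$. Write $q=v+w$, with $b\in\arg\min v$ and $b'\in\arg\min w$. Every distribution $p$ with $p_b\ge\rho$ and $p_{b'}\ge\sigma$ satisfies $F_\rho(v)+F_\sigma(w)\ge\langle p,q\rangle$.

If $b\ne b'$, take $p=(1-\rho-\sigma)\mathbf 1_a+\rho\mathbf 1_b+\sigma\mathbf 1_{b'}$. If $b=b'$, take $p=(1-\rho)\mathbf 1_a+\rho\mathbf 1_b$. In both cases $\langle p,q\rangle\ge\rho q_{(1)}+\sigma q_{(2)}$. This bound is attained when $w$ equals $q$ at the second worst action and is zero elsewhere.

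**Part (v).** Put $\sigma'=(1-2/A)\sigma$. Here $G(w)$ is the maximum of $\langle p,w\rangle$ over distributions with all entries at least $\sigma/A$.

For the pair (6), $G(e^{u-v})=1-\sigma'+\sigma'e^{-t}$. Hence $I\ge\mathrm{kl}(\rho'-\rho,\sigma')>0$ if $\rho'-\rho<\sigma'$.

Now let $\rho'-\rho\ge\sigma'$. Given $u,v$, choose $a\in\arg\max u$ and $b\in\arg\min v$. Consider the constraints $p_a\ge1-\rho'$, $p_b\ge\rho$ and $p\ge\sigma/A$. Since $\min\{\rho,1-\rho'\}\ge\sigma/A$, they require total mass at most $1-\rho'+\rho+\sigma'\le1$, whether or not $a=b$. A distribution $p$ meeting them gives $F_{\rho'}(u)-F_\rho(v)\le\langle p,u-v\rangle\le G(u-v)$, which is (4). ∎

## Appendix B. Proof for the hard instances

### B.1 Proof of Lemma 1

(a) By nontriviality, for each $\mu$ there is $q$ with $B(q)>F(\mu,q)$. After shifting and scaling, we may take $q\in[0,1]^A$. The sets $\{\mu:B(q)>F(\mu,q)\}$ are open and cover $\Delta_{\mathcal A}$, so finitely many of them, indexed by $\mathcal Q$, suffice. The function $\mu\mapsto\max_{q\in\mathcal Q}\{B(q)-F(\mu,q)\}$ is continuous with values in $(0,1]$. Let $3\gamma$ be its minimum.

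(b) Choose $u,v$ for which the expression in (1) exceeds $J$. That expression is unchanged when a constant is added to $u$ or to $v$. So we may assume $B(u)=F(v)=0$, and then $G(e^{u-v})<e^{-J}$.

Slightly increase every entry of $u$ and decrease every entry of $v$, to rational values. The last inequality persists, and now $B(u)>0>F(v)$. As $t\downarrow0$,

$$B(-e^{-tu})=-1+tB(u)+O(t^2),\qquad F(e^{tv})=1+tF(v)+O(t^2),$$

so (2) holds for small $t>0$. ∎

### B.2 Proof of Lemma 2

We show by induction on $j$ that, in a counter state $(i,y,z)$ with $j$ updates remaining,

$$V^B/W\ge q_i-e^{-tL}(e^{ty}+j),\qquad V^\pi/W\le q_i+e^{-tL}(e^{tz}+j). \tag{7}$$

For $j=0$, both left sides equal $q_i$.

Let $j\ge1$, and let action $a$ produce $y',z'$. The successor satisfies (7) with $(y',z',j-1)$ in each of the three possible cases.

- If it is a counter state, this is the induction hypothesis.
- If it is *lose*, both values are $0$. The first bound is negative because $y'>L$, and the second is positive.
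- If it is *win*, both values are $W$. The first bound is below $1$, and the second exceeds $1$ because $z'>L$.

We have $e^{ty'}\le e^{ty}e^{-tu_a}+1$ and $e^{tz'}\le e^{tz}e^{tv_a}+1$. By the backup properties and $F(\mu,\cdot)\le F(\cdot)$,

$$V^B/W\ge q_i-je^{-tL}+e^{t(y-L)}B(-e^{-tu}),$$

$$V^\pi/W\le q_i+je^{-tL}+e^{t(z-L)}F(e^{tv}).$$

Now (2) gives (7).

At step 2 we have $y=z=0$ and $j+1\le H$, so the error terms in (7) are at most $He^{-tL}=\gamma$. One more backup, at step 1, proves the lemma. ∎

### B.3 Proof of Lemma 3

Whatever $\mu$ the learner submits, the conditional mean of $e^{u_{a_h}-v_{a_h}}$ is $G(\mu,e^{u-v})\le e^{-J}$. Hence $X=\sum_{h=2}^{H-W}(u_{a_h}-v_{a_h})$ satisfies $\mathbb Ee^X\le e^{-J(H-W-1)}$.

In a revealing episode, the final counters satisfy $-\sum_hu_{a_h}\le y\le L$ and $\sum_hv_{a_h}\le z\le L$. So $X\ge-2L$, and Markov's inequality finishes the proof. ∎

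## Appendix C. Proof for the matching algorithm

A superscript $k$ denotes a quantity just after the planning phase of episode $k$.

### C.1 Proof of monotonicity

Steps 1(b) and 1(c) have two deterministic consequences. First, the intervals are nested:

$$0\le\underline V^k_h\le\underline V_h^{k+1}\le\overline V_h^{k+1}\le\overline V_h^k\le H-h+1 .$$

Second, if $(h,s)$ is still open after planning, then neither estimate was clipped by the other, so

$$\underline V_h^k(s)\ge F(\underline Q_h^k(s,\cdot)),\qquad\overline V_h^k(s)\le B(\overline Q_h^k(s,\cdot)). \tag{8}$$

**Lemma 4.** *With probability at least $1-\delta/2$, for all $k,h,s,a$ and $f\in\{\underline V^k_{h+1},\overline V^k_{h+1}\}$,*

$$\big|\hat r_h^k+\hat P_h^kf-R_h-P_hf\big|(s,a)\le\theta_h^k(s,a). \tag{9}$$

*Proof.* Let $X_i$ be an adapted sequence with conditional means $\bar X_i$, and let $\alpha>0$ satisfy $|\alpha X_i|\le1/2$. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, the two processes

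$$\exp\Big(\sum_{i\le n}\big[\pm\alpha(X_i-\bar X_i)-\alpha^2X_i^2\big]\Big)$$

are supermartingales. By Ville's inequality, with probability at least $1-2e^{-\iota}$,

$$\Big|\sum_{i\le n}(X_i-\bar X_i)\Big|\le\alpha\sum_{i\le n}X_i^2+\frac\iota\alpha\quad\text{for all }n. \tag{10}$$

Whether a step is recorded at $(h,s,a)$ is decided before its reward and next state are drawn. We may therefore apply (10) to the records of each $(h,s,a)$. We apply it to $\zeta_i\in[-H,H]$ with $\alpha=\lambda$, and to $\mathbb 1\{s_i'=x\}$ with $\alpha=\eta$ for each state $x$. The total failure probability is at most $2SAH(S+1)e^{-\iota}\le\delta/2$.

Assume all these bounds, and fix $k,h,s,a,f$. The left side of (9) is at most $H$, so we may assume there are $n\ge1$ records, from episodes $k_1<\dots<k_n<k$. Put $g_i=f-\underline V_{h+1}^{k_i}$ and $g_{n+1}=0$. By nesting,

$$H\ge g_1\ge\dots\ge g_n\ge0,\qquad g_i(s'_i)\le d'_i .$$

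Suppressing $(s,a)$, we have

$$n(\hat r^k_h+\hat P^k_hf-R_h-P_hf)=\sum_{i\le n}(\zeta_i-\bar\zeta_i)+\sum_{i\le n}\big(g_i(s_i')-P_hg_i\big).$$

The first sum is at most $\lambda\sum_i\zeta_i^2+\iota/\lambda$ in absolute value. By summation by parts, the second equals

$$\sum_x\sum_{j\le n}(g_j-g_{j+1})(x)\sum_{i\le j}\big(\mathbb 1\{s_i'=x\}-P_h(x|s,a)\big).$$

The coefficients $g_j-g_{j+1}$ are nonnegative, and (10) controls every inner sum simultaneously. The absolute value is therefore at most

$$\eta\sum_ig_i(s'_i)+\frac\iota\eta\sum_xg_1(x)\le\eta\sum_id_i'+\frac{SH\iota}\eta .$$

Comparing with (3) proves (9). The argument is pathwise, so $f$ may depend on the data. ∎

**Lemma 5.** *On the event of Lemma 4, $\overline V^k\ge V^B$ and $\underline V^k\le V^{\pi^k}$ for all $k$. Hence $\mathrm{gap}(\pi^k)\le\epsilon_k$.*

*Proof.* The first inequality holds initially. If it holds before an update, then (9) gives $\overline Q_h\ge R_h+P_hV^B_{h+1}$. So $B(\overline Q_h(s,\cdot))\ge V_h^B(s)$, and step 1(c) preserves the inequality.

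For the second inequality, we show that

$$\underline V_h^k(s)\le F\big(\pi_h^k(s),(R_h+P_h\underline V^k_{h+1})(s,\cdot)\big).$$

If step 1(b) has made no update at $(h,s)$, the left side is zero. Otherwise, let $j\le k$ be the last episode in which it made one. Then $\underline V^k_h(s)\le F(\pi_h^k(s),\underline Q_h^j(s,\cdot))$. By (9) and nesting,

$$\underline Q_h^j\le R_h+P_h\underline V^j_{h+1}\le R_h+P_h\underline V^k_{h+1},$$

which proves the claim. Backward induction on $h$ now gives $\underline V^k\le V^{\pi^k}$. ∎

### C.2 Regret analysis: proof of Theorem 3

If step $h$ of episode $k$ is recorded, let $d_h^k=(\overline V_h^k-\underline V_h^k)(s_h^k)$ and $b_h^k=\theta_h^k(s_h^k,a_h^k)$, and let $\zeta_h^k$ be the recorded value of $\zeta$. At all other steps, including $h=H+1$, set these three quantities to zero. Then $d_1^k=\epsilon_k$, and the value of $d'$ recorded at step $h$ is $d_{h+1}^k$.

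Let $\mathbb E_h^k$ denote expectation given everything up to and including the perturber's choice $p$ at step $h$ of episode $k$. We work on the event of Lemma 4 and drop $k$ where it is fixed.

**One step.** Consider a recorded step. We have $Z_h\in[0,H]$ and $\beta\le1/(2H)$, so $\omega=1-2\beta Z_h\in[0,1]$. The choice of $\mu$, together with (4) and (8), gives

$$\langle p,w\rangle\ge G(w)\ge B(\overline Q_h(s_h,\cdot))-\omega F(\underline Q_h(s_h,\cdot))\ge d_h+(1-\omega)\underline V_h(s_h).$$

On the other hand, (9) gives, at $(s_h,\cdot)$,

$$w\le P_h(\overline V_{h+1}-\underline V_{h+1})+(1-\omega)(R_h+P_h\underline V_{h+1})+4\theta_h .$$

Combining the two bounds,

$$d_h\le\mathbb E_h[X_h],\qquad X_h:=d_{h+1}+2\beta Z_h\zeta_h+4b_h\in[-H,6H]. \tag{11}$$

At unrecorded steps, (11) holds with $X_h=0$.

**Recursing on $h$.** At recorded steps $\zeta_h=Z_{h+1}-Z_h$, so $2Z_h\zeta_h=Z_{h+1}^2-Z_h^2-\zeta_h^2$. The recorded steps of an episode are consecutive. Hence, for every $j$,

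$$\sum_{h\ge j}2Z_h\zeta_h\le H^2-\sum_{h\ge j}\zeta_h^2 .$$

By the Azuma–Hoeffding inequality, except with probability $He^{-\iota}\le\delta/2$,

$$\sum_k\sum_{h\ge j}\big(\mathbb E_h^k[X_h^k]-X_h^k\big)\le5\sqrt{H^3K\iota}\quad\text{for all }j\le H .$$

Put $T_j=\sum_kd_j^k$. Summing (11) over $k$ and $h\ge j$ yields

$$T_j\le\beta H^2K-\beta\sum_k\sum_{h\ge j}(\zeta_h^k)^2+4\sum_k\sum_{h\ge j}b_h^k+5\sqrt{H^3K\iota}. \tag{12}$$

**Bound of the bonuses.** Fix $h$. The first recorded visit to each $(s,a)$ contributes $H$. At later visits, each term in the bracket of (3) receives total weight at most $\sum_{n\le K}1/n\le\ell$. Therefore

$$\sum_kb_h^k\le SAH+\ell\Big[\lambda\sum_k(\zeta_h^k)^2+\eta T_{h+1}+SA\Big(\frac\iota\lambda+\frac{SH\iota}\eta\Big)\Big].$$

Substitute this into (12). The squared terms cancel because $\beta=4\ell\lambda$. The terms involving $T_{h+1}$ add up to at most $4\ell\eta H\max_hT_h=\frac12\max_hT_h$. Taking the maximum over $j$ and rearranging,

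$$T_1\le2\Big[\beta H^2K+5\sqrt{H^3K\iota}+4SAH^2+4\ell SAH\Big(\frac\iota\lambda+\frac{SH\iota}\eta\Big)\Big].$$

Our parameters satisfy $\beta H^2K\le4\ell\sqrt{SAH^3K\iota}$, $1/\eta=8H\ell$ and $1/\lambda\le8H\ell+\sqrt{HK/(SA\iota)}$. Hence

$$\sum_k\epsilon_k=T_1\le26\,\ell\sqrt{SAH^3K\iota}+136\,S^2AH^3\ell^2\iota .$$

Lemma 5 gives the regret bound, and $\mathrm{gap}(\pi^{\rm out})\le T_1/K$ gives the sample complexity. ∎

### C.3 Proof of Theorem 4

When $I>0$, the following inequality takes the place of (4).

**Lemma 6.** *Let $C_\kappa=4\kappa^{-2}e^{1/\kappa}$. For all $m\ge1$ and $u,v\in\mathbb R^A$,*

$$\big(B(u)-F(v)\big)_+^m\le e^{I+C_\kappa/m}\,G\big((u-v)_+^m\big).$$

*Proof.* Put $d=u-v$. If $d\le0$, then (1) gives $t(B(u)-F(v))\le I$ for all $t>0$, so the left side is zero.

Otherwise $G(d_+^m)\ge\kappa\max_a(d_a)_+^m>0$, and by scaling we may assume $G(d_+^m)=1$. Let $x=m(d-1)$. Bernoulli's inequality gives $1+x_a\le(d_a)_+^m\le1/\kappa$.

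Every real $y$ satisfies

$$e^y\le(1+y/m)_+^m+4y^2e^y/m .$$

For $y\ge-m/2$, this follows from $(1+y/m)^m\ge e^{y-y^2/m}\ge e^y(1-y^2/m)$. For $y<-m/2$, it follows from $4y^2/m\ge1$.

Since $4y^2e^y\le C_\kappa$ for $y\le1/\kappa$, we obtain $e^x\le d_+^m+C_\kappa/m$, and so $G(e^x)\le1+C_\kappa/m$. Applying (1) to $(mu,mv)$,

$$m\big(B(u)-F(v)\big)\le I+\log G(e^{m+x})\le m+I+C_\kappa/m .$$

Divide by $m$ and use $(1+y/m)^m\le e^y$ with $y=I+C_\kappa/m$. ∎

**Parameters.** Define $\Gamma\ge1$ by $\Gamma^m=e^{I+C_\kappa/m}$, and set

$$\theta_0=\frac{\epsilon\delta}{16H\Gamma^H},\qquad\lambda=\frac{\theta_0}{4H^2},\qquad\eta=\frac{\theta_0}{4H},$$

$$n_0=\Big\lceil\frac{16SH^2\iota}{\theta_0^2}\Big\rceil,\qquad K=\big\lceil SAn_0(H/\theta_0)^m\big\rceil .$$

By (3), a bonus based on at least $n_0$ records is at most $\theta_0$. So for each $h$ we have $b_h^k\le\theta_0$ in all but at most $SAn_0$ episodes, and $b_h^k\le H$ always.

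**Recursing on $h$.** Let $\chi_k$ be the indicator that (9) holds in episode $k$ for all $h,s,a,f$. It is determined before that episode is sampled.

At a recorded step with $\chi_k=1$, we have

$$0\le\overline Q_h-\underline Q_h\le P_h(\overline V_{h+1}-\underline V_{h+1})+4\theta_h\quad\text{at }(s_h,\cdot).$$

Using (8) and Lemma 6, then the choice of $\mu$, and then Jensen's inequality,

$$d_h^m\le\Gamma^mG(w)\le\Gamma^m\langle p,w\rangle\le\Gamma^m\,\mathbb E_h\big[(d_{h+1}+4b_h)^m\big].$$

The resulting inequality is trivial at unrecorded steps.

For a sequence $Y=(Y^k)_{k\le K}$, define the seminorm

$$\|Y\|=\Big(\frac1K\sum_k\mathbb E\big[\chi_k|Y^k|^m\big]\Big)^{1/m}.$$

Minkowski's inequality gives

$$\|d_h\|\le\Gamma\big(\|d_{h+1}\|+4\|b_h\|\big),\qquad\|b_h\|\le\theta_0+H(SAn_0/K)^{1/m}\le2\theta_0 .$$

Therefore $\|d_1\|\le8H\Gamma^H\theta_0=\epsilon\delta/2$.

**Putting all together.** By Markov's inequality, the probability that $\chi_k=1$ and $\epsilon_k>\epsilon$ for every $k$ is at most $(\delta/2)^m\le\delta/2$. With Lemmas 4 and 5, this gives $\mathrm{gap}(\pi^{\rm out})\le\epsilon$ with probability at least $1-\delta$.

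It remains to bound $K$. Since $H/\theta_0=e^\Lambda\Gamma^H$, we have $K\le18S^2A\iota\,(e^\Lambda\Gamma^H)^{m+2}$. The choice of $m$ gives $m\Lambda\le\sqrt{H\Lambda}+\Lambda$ and $H/m\le\sqrt{H\Lambda}$. Hence

$$K\le18\,S^2A\iota\,\exp\Big(IH+(1+2I+3C_\kappa)\sqrt{H\Lambda}+3\Lambda\Big).\qquad∎$$
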